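# CLEARING RESTARTING AUTOMATA AND GRAPH COLORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černo proved that it is NP-hard to find a clearing restarting automaton that agrees with given positive and negative samples and has instructions of bounded width. His proof uses two reductions from 3-SAT, one for contexts of length $k=0$ and width $l\ge 2$, and a longer one for $k\ge 1$ and $l\ge 4k+4$. We replace both by one short reduction from graph 3-colorability. It works for all $k\ge 0$ and $l\ge 4k+2$, so it also improves the bound slightly.

**Keywords:** grammatical inference, clearing restarting automata, NP-hardness, graph coloring.

## 1. Introduction

Restarting automata [7] formalize analysis by reduction, in which a sentence is checked by simplifying it step by step. In the clearing restarting automata of Černo and Mráz [3], a step deletes one factor of the tape after inspecting $k$ symbols on each side of it. A word is accepted if it can be deleted completely.

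Černo [1, 2] studied the inference of these automata from positive and negative samples. He showed that they can be identified in the limit, but that finding a consistent automaton is NP-hard when the width of its instructions is bounded by a constant $l$. Our subject is this hardness theorem, a counterpart of Gold's theorem on finite automata [6]. It consists of Theorem 5.1 ($k=0$, $l\ge2$) and Theorem 5.2 ($k\ge1$, $l\ge4k+4$) of the report [2]. We are not aware of any proof other than Černo's.

The difficulty is to keep the automaton from using unintended instructions. For $k\ge1$, the proof in [2] disables them one at a time. Each receives a new alphabet symbol and a pair of samples, whose form depends on the sentinels in its contexts. The new positive samples then need instructions of their own, and the new negative samples must be checked against all instructions.

We forbid the *word left behind* by an unintended step instead. This requires no new symbols, no new positive samples and no case analysis of contexts. Moreover, the forbidden words are too short for the long instructions of the intended automaton, so they are easily seen to be rejected. We also let the *position* of a deleted letter encode a color. This makes padding symbols unnecessary and allows $k=0$ to be treated together with $k\ge1$.

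Three ideas come from [2]. A positive sample that is too long to be erased in one step forces a choice of instruction. Short positive samples can be erased whole. A negative sample that two instructions would reduce to a positive one keeps these instructions from occurring together. Reductions from coloring are also a standard tool in learning theory. They go back to Pitt and Valiant [9], and the pattern of positive samples for vertices and negative samples for edges can be found in [8, Chapter 1]. For finite automata, see Zhang [10] and Dumitru, Yoshinaka and Shinohara [4]. The only result we use without proof is the NP-completeness of deciding whether a simple graph is 3-colorable [5].

Section 2 recalls the model. Section 3 states the inference problem and treats the membership problem for $k\le1$. Section 4 proves the theorem, and Section 5 concludes.

## 2. Theoretical Background

We write $\lambda$ for the empty word and $|w|$ for the length of $w$. A *factor* of a word is a contiguous part of it. The *sentinels* ¢ and \$ do not belong to the alphabet $\Sigma$. The sets of left and right contexts are $LC_0=RC_0=\{\lambda\}$ and, for $k\ge1$,
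$$LC_k=\Sigma^k\cup\{¢\}\cdot\Sigma^{\le k-1},\qquad RC_k=\Sigma^k\cup\Sigma^{\le k-1}\cdot\{\$\}.$$

**Definition 2.1** ([2, 3]). A *$k$-clearing restarting automaton* ($k$-cl-RA) is a pair $M=(\Sigma,I)$, where $I$ is a finite set of *instructions* $(x,z,y)$ with $x\in LC_k$, $z\in\Sigma^+$ and $y\in RC_k$. The *width* of $(x,z,y)$ is $|xzy|$. This instruction permits the step $\alpha z\beta\vdash_M\alpha\beta$ whenever $x$ is a suffix of $¢\alpha$ and $y$ is a prefix of $\beta\$$. The language *accepted* by $M$ is $L(M)=\{w\in\Sigma^*\mid w\vdash_M^*\lambda\}$.

**Remark 2.1.** Exactly one instruction can reduce a given nonempty word $w$ to $\lambda$ in a single step. We denote it by $e(w)$. It is $(\lambda,w,\lambda)$ if $k=0$, and $(¢,w,\$)$ if $k\ge1$. Thus $e(w)$ has width at most $l$ if and only if $|w|\le m$, where
$$m=\begin{cases}l&\text{if }k=0,\\ l-2&\text{if }k\ge1.\end{cases}$$

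## 3. General Setting

An automaton $M$ is *consistent* with sets of samples $(S^+,S^-)$ if $S^+\subseteq L(M)$ and $S^-\cap L(M)=\emptyset$. As in [2], the numbers $k$ and $l$ are fixed, while the alphabet comes with the samples.

**Definition 3.1.** An instance of $\mathsf{Cons}(k,l)$ consists of an alphabet $\Sigma$ and disjoint finite sets $S^+,S^-\subseteq\Sigma^*$ with $\lambda\in S^+$. The question is whether some $k$-cl-RA with instructions of width at most $l$ is consistent with $(S^+,S^-)$.

The next lemma is needed only to place this problem in NP for $k\le1$. In [2] it is derived from a translation into context-free grammars [3]. For completeness we give the usual dynamic programming argument directly.

**Lemma 3.1.** *Fix $k\le1$ and $l$. Given a word $w$ and a $k$-cl-RA $M$ with instructions of width at most $l$, one can decide in polynomial time whether $w\in L(M)$.*

*Proof.* Write $¢w\$=a_0\cdots a_{n+1}$. For $i<j$, call $(i,j)$ *clearable* if some computation on $w$ deletes exactly the positions strictly between $i$ and $j$. Every pair $(i,i+1)$ is clearable, and $w\in L(M)$ if and only if $(0,n+1)$ is clearable.

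A pair $(i,j)$ with $j>i+1$ is clearable if and only if there are positions $i=p_0<p_1<\dots<p_{r+1}=j$, with $1\le r\le l$, such that every pair $(p_s,p_{s+1})$ is clearable and some instruction deletes $a_{p_1}\cdots a_{p_r}$ between the neighbors $a_i$ and $a_j$. Here $p_1,\dots,p_r$ are the positions deleted in the last step. Each earlier step deletes inside one gap $(p_s,p_{s+1})$ and, as $k\le1$, reads nothing beyond the ends of that gap. Hence the gaps are cleared independently of one another, which gives both implications. Evaluating this condition in order of increasing $j-i$ takes $O(n^{l+2})$ tests. □

## 4. Negative Results

The following theorem contains Theorems 5.1 and 5.2 of [2].

**Theorem 4.1.** *Let $k\ge0$ and $l\ge4k+2$ be fixed. Then $\mathsf{Cons}(k,l)$ is NP-hard. For $k\le1$ it is NP-complete.*

*Proof.* Let $m$ be as in Remark 2.1. The bound on $l$ gives $m\ge4k$ and $m\ge2k+2$. Let $G=(V,E)$ be a simple graph, and take $C=\{k,k+1,k+2\}$ as the set of colors.

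Each vertex $v$ gets its own $m+1$ letters $v_0,\dots,v_m$, called *$v$-letters*, and these make up $\Sigma$. Put
$$W_v=v_0v_1\cdots v_m.$$
For $c\in C$, the letter $v_c$ has at least $k$ letters on each side in $W_v$. So there is exactly one instruction that deletes just $v_c$ from $W_v$, namely
$$\phi_{v,c}=(v_{c-k}\cdots v_{c-1},\ v_c,\ v_{c+1}\cdots v_{c+k}).$$
Let $A_{v,c}=v_{c-k}\cdots v_{c+k}$, and let $B_{v,c}$ be $A_{v,c}$ with $v_c$ deleted. A *remnant* of $W_v$ is a word $\alpha\beta$ such that $W_v=\alpha z\beta$ and neither $z$ nor $\alpha\beta$ belongs to $\{\lambda,v_k,v_{k+1},v_{k+2}\}$. The samples are $\lambda\in S^+$ and the following words.

| | in $S^+$ | in $S^-$ |
|---|---|---|
| for each vertex $v$ | $W_v$ | all remnants of $W_v$ |
| for each edge $uv$ and color $c$ | $B_{u,c}B_{v,c}$ | $A_{u,c}A_{v,c}$ |

The ends of each edge are taken in some fixed order. There are $O(|V|+|E|)$ samples of bounded length, and they can be listed in polynomial time. The sets $S^+$ and $S^-$ are disjoint, since negative samples are nonempty, words from different rows involve different numbers of vertices, and words from the two columns of one row differ in length. We claim that $G$ is 3-colorable if and only if this instance of $\mathsf{Cons}(k,l)$ has a solution.

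($\Rightarrow$) Let $f:V\to C$ be a proper coloring, and let $W'_v$ be $W_v$ with $v_{f(v)}$ deleted. Let $M$ have the instructions

- $\phi_{v,f(v)}$ and $e(W'_v)$, for each vertex $v$;
- $e(B_{u,c}B_{v,c})$, for each edge $uv$ and color $c$, provided that $k\ge1$.

Their widths are at most $l$, because $2k+1\le l$, $|W'_v|=m$ and $|B_{u,c}B_{v,c}|=4k\le m$. All positive samples are accepted: we have $W_v\vdash_M W'_v\vdash_M\lambda$, and $B_{u,c}B_{v,c}$ is either empty or erased in one step. We show that each negative sample has a letter that is never deleted.

Let $R$ be a remnant of $W_v$. It consists of $v$-letters, so only $\phi_{v,f(v)}$ and $e(W'_v)$ could act on it. Since $|R|\le m=|W'_v|$ and $R\ne W'_v$, the instruction $e(W'_v)$ applies neither to $R$ nor to any shorter word. Thus only the letter $v_{f(v)}$ can be deleted. But $R\notin\{\lambda,v_{f(v)}\}$, so $R$ contains another letter.

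Now consider $A_{u,c}A_{v,c}$. One end of the edge does not have color $c$, say $v$; the other case is symmetric. Until some $v$-letter is deleted, the $v$-letters on the tape form exactly the factor $A_{v,c}$. To delete one of them, $M$ must find inside this factor either $A_{v,f(v)}$, or $W'_v$, or (for $k\ge1$) some $B_{v,d}$. The first is a different word of the same length. The second is too long, as $m>2k+1$. The third contains the factor $v_{d-1}v_{d+1}$. So no $v$-letter is ever deleted.

($\Leftarrow$) Let $M=(\Sigma,I)$ be a solution and let $v$ be a vertex. Consider an accepting computation
$$W_v=\alpha z\beta\vdash_M\alpha\beta\vdash_M^*\lambda.$$
We have $z\ne\lambda$, and also $\alpha\beta\ne\lambda$ because $|W_v|>m$. The word $\alpha\beta$ is accepted, so it is not a remnant. Hence $z=v_c$ or $\alpha\beta=v_c$ for some $c\in C$. If $z=v_c$, the first step uses $\phi_{v,c}$. If $\alpha\beta=v_c$, then $v_c$ is the first or last letter of $W_v$, so $k=0$ and the second step uses $e(v_c)=\phi_{v,c}$.

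We can therefore choose a color $f(v)$ with $\phi_{v,f(v)}\in I$ for every vertex $v$. If both ends of an edge $uv$ had the same color $c$, then
$$A_{u,c}A_{v,c}\vdash_M B_{u,c}A_{v,c}\vdash_M B_{u,c}B_{v,c}\vdash_M^*\lambda,$$
and $M$ would accept a negative sample. So $f$ is a proper coloring. This proves NP-hardness.

Finally, let $k\le1$; here we argue as in [2]. Given a solution of any instance, keep only the instructions used in one accepting computation for each positive sample. The result is still a solution, and it has at most $\sum_{w\in S^+}|w|$ instructions. It can be guessed and then verified by Lemma 3.1, so the problem is in NP. □

**Example 4.1.** For $k=0$ and $l=2$ there are no remnants. The positive samples are $\lambda$ and the words $v_0v_1v_2$, and the negative samples are the words $u_cv_c$ for edges $uv$ and colors $c$. An automaton that erases $v_0v_1v_2$ in pieces of length at most two must erase some $v_c$ on its own, and it cannot do so for the same $c$ at two adjacent vertices.

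**Remark 4.1.** Part ($\Leftarrow$) reads a 3-coloring directly off the instructions of any solution. Hence the task of *finding* a consistent automaton is NP-hard for every $k\ge 0$ and $l\ge 4k+2$, even if one is promised to exist.

## 5. Conclusion

One reduction from 3-colorability proves Černo's hardness theorem for all context lengths, and for $k\ge1$ it lowers the required width from $4k+4$ to $4k+2$. The reduction needs only two things from the width bound: a vertex word must have room for three colors, and the positive edge samples must be erasable in one step. We have not determined the least width at which the problem becomes hard for $k\ge1$. Nor does the argument address the question, raised in [2], of whether a similar theorem holds for subword-clearing restarting automata.
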